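# Matching When the Shift Is Estimated: Slow Rates, Saddle Points, and the Limits of Invariance Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dharmakeerthi, Hur and Liang adapt a linear predictor to a confounded distribution shift by learning a subspace on which the source and target covariances match. With exact covariances, their method approaches the invariant subspace as the penalty grows. We determine how much of this survives with $n$ samples in $d$ dimensions. In every well-conditioned Gaussian instance of their model, with high probability, every local minimum of the empirical objective has squared distance at least of order $\sqrt{d/n}$ from the invariant predictor. The bound holds simultaneously for all penalty weights, ridge parameters and subspace dimensions, and the weight $(n/d)^{3/4}$ attains it. The minimax rate is $d/n$. The same objective attains that rate too, but only at saddle points. The slow rate persists for every function of the projected covariance difference if the subspace dimension is underspecified. In fixed dimension it also persists for root-$n$ consistent discrepancies, including kernel MMD and linear adversaries.

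## 1 Introduction

A common recipe for domain adaptation is to minimize the source risk plus a discrepancy between source and target features. The discrepancy is meant to remove the directions along which the environment acts. In practice it is computed from samples, so it also reacts to directions along which the two samples differ by chance.

**Population Guarantees.** Dharmakeerthi, Hur and Liang (2024), henceforth DHL, analyze this recipe in a linear model with an unobserved confounder. They penalize the projected covariance difference with a weight $\eta$. They prove that nearly all stationary points lie within angle $O(\eta^{-1/3})$ of the invariant subspace. In the population, invariance can therefore be enforced to any precision.

**Sampling Error.** Their finite-sample theorem controls the value of the objective, with an error of order $\eta/\sqrt n$ in fixed dimension. It does not say how accurately the predictor is learned. DHL also leave systematic tuning open, and they point to other discrepancies as natural extensions.

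**This Paper.** We find the rate of the method under the best possible tuning. To estimate the invariant predictor with squared error $\epsilon$, it needs order $d/\epsilon^2$ samples, although order $d/\epsilon$ samples contain enough information. We then show that broad classes of other penalties suffer the same slow dependence on $n$.

### 1.1 The Model and the Estimator

**Definition 1 (Model; DHL).** Let $E\in\mathbb R^r$, $Z$, $W$ and $U$ be independent, and let
$$X=\Theta Z+\Delta E+W\in\mathbb R^d,\qquad Y=\langle\beta^\star,X\rangle+\langle\gamma,E\rangle+U,\qquad \Delta^\top\Delta=I_r .$$
Only the law of $E$ differs between the source $\mathcal S$ and the target $\mathcal T$. Its second moment matrices satisfy $\Lambda_{\mathcal T}\succ\Lambda_{\mathcal S}$.

In environment $\mathcal E$, write $\Sigma_{\mathcal E}=\mathbb E_{\mathcal E}[XX^\top]$, $R_{\mathcal E}$ for the squared risk, and $\beta_{\mathcal E}$ for its minimizer. The covariance shift
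$$D=\Sigma_{\mathcal T}-\Sigma_{\mathcal S}=\Delta(\Lambda_{\mathcal T}-\Lambda_{\mathcal S})\Delta^\top$$
has rank $r$. Its kernel is the *invariant subspace*, with dimension $k=d-r$ and orthogonal projector $P$. With $m=\mathbb E_{\mathcal S}[XY]$, define the *invariant predictor* and its residual covariance by
$$\beta^\circ=\arg\min_{\beta\in\ker D}R_{\mathcal S}(\beta),\qquad g^\circ=m-\Sigma_{\mathcal S}\beta^\circ .$$
The normal equations give $Pg^\circ=0$.

**Assumption 1 (Well-Conditioned Gaussian Instance).** The variables $E,Z,W,U$ are centered Gaussian, and $1\le r\le d/2$. For a constant $K$:

1. The eigenvalues of $\Sigma_{\mathcal S}$ and $\Sigma_{\mathcal T}$, the nonzero eigenvalues of $D$, and the numbers $\mathbb E U^2$ and $\mathbb E_{\mathcal S}Y^2$ lie in $[1/K,K]$.
2. $\|\beta^\circ\|\ge1/K$ and $\|g^\circ\|\ge1/K$.

The second condition says that the invariant predictor is neither zero nor the source least squares solution. Assumption 1 is in force throughout.

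We observe $n$ labeled source samples and, independently, $n$ unlabeled target samples. Hats denote empirical versions. For $\upsilon\ge0$, put $L(\beta)=\widehat R_{\mathcal S}(\beta)+\upsilon\|\beta\|^2$. For $V$ in the Stiefel manifold $\mathrm{St}(d,\ell)=\{V\in\mathbb R^{d\times \ell}:V^\top V=I_\ell\}$, let $\beta_V$ minimize $L$ over the column space $\mathrm{col}(V)$. The empirical objective of DHL is
$$\widehat\Phi_{\upsilon,\eta}(V)=\tfrac12L(\beta_V)+\tfrac\eta4\|V^\top\widehat DV\|_{\mathrm F}^2 .\tag{1}$$

### 1.2 A Motivating Example

**Example 1.** Let $r=1$ and let $[\Theta,\Delta]$ be an orthogonal matrix. Give $Z$ and $W$ covariance $\frac12I$, and take $\mathbb EU^2=1$, $\Lambda_{\mathcal S}=\frac12$ and $\Lambda_{\mathcal T}=\frac32$. Then $\Sigma_{\mathcal S}=I$ and $\Sigma_{\mathcal T}=I+\Delta\Delta^\top$. For a unit vector $u\perp\Delta$ and $\mu\in[0,1]$, set $\beta^\star=u+(3+2\mu)\Delta$ and $\gamma=-4(1+\mu)$. The identity $\beta_{\mathcal E}=\beta^\star+\Sigma_{\mathcal E}^{-1}\Delta\Lambda_{\mathcal E}\gamma$ gives
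$$\beta^\circ=u,\qquad\beta_{\mathcal S}=u+\Delta,\qquad\beta_{\mathcal T}=u-\mu\Delta .$$
Assumption 1 holds with an absolute constant $K$. The case $\mu=0$ is as favorable to invariance as possible, since $\beta^\circ$ is then the best target predictor.

A heuristic shows what goes wrong. Tilting $u$ toward $\Delta$ by an angle $t$ lowers the source risk by order $t$ and raises the variance mismatch by $t^2$. Turning $u$ by an angle $h$ inside the invariant subspace costs $h^2$ in risk, but it can lower the *empirical* mismatch by order $h\sqrt{d/n}$. If the penalty has slope $\lambda$, the optimizer picks $t\approx1/\lambda$ and $h\approx\lambda\sqrt{d/n}$. The product of these two errors does not depend on $\lambda$.

**Notations.** Matrix norms without a subscript are operator norms. Positive constants $c,C$ may change from line to line, and depend only on $K$ unless stated otherwise. A stationary point is a *second-order point* if its Riemannian Hessian is positive semidefinite, and a *strict saddle* otherwise. Every local minimum is a second-order point.

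### 1.3 Organization and Contribution

Section 2 proves the lower bound for (1). Section 3 gives the matching tuning rule, exhibits a saddle point with the minimax rate, and draws consequences for target risk. Section 4 treats other penalties. The table lists the resulting orders of $\|\beta_V-\beta^\circ\|^2$.

| Penalty | Solutions | Squared error | Theorem |
|---|---|---|---|
| (1), any $\upsilon,\eta,\ell$ | all local minima | $\gtrsim\sqrt{d/n}$ | 1 |
| (1), tuned, any $\ell\le k$ | global minima | $\lesssim\sqrt{d/n}$ | 2 |
| (1), large $\eta$, $\ell=k$ | a strict saddle | $\lesssim d/n$ | 3 |
| any function of $V^\top\widehat DV$, $\ell\le(1-\theta)k$, $\Sigma_{\mathcal S}=I$ | all local minima | $\gtrsim\sqrt{d/n}$ | 4 |
| any regular discrepancy, $\ell\le k$, fixed $d$ | global minima | $\gtrsim n^{-1/2}$ in expectation | 5 |

Appendix A discusses earlier work. The closest is the fourth-root rate that Dovonon and Renault (2013) found for degenerate moment conditions. Appendix B gives examples of regular discrepancies, and Appendix C contains the proofs.

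## 2 Undesired Properties of Covariance Matching

A slow rate could be the fault of poor hyperparameters or of an unlucky local minimum. The first theorem excludes both explanations.

**Theorem 1 (Every Local Minimum Is Slow).** *Let $n\ge Cd$. With probability at least $1-Ce^{-cd}$, the following holds simultaneously for all $\ell\in\{1,\dots,d\}$ and all $\upsilon,\eta\ge0$. Every second-order point $V$ of $\widehat\Phi_{\upsilon,\eta}$ satisfies*
$$\|\beta_V-\beta^\circ\|^2\ge c\sqrt{d/n}.$$

**Remark.** The bound holds instance by instance. Since it is uniform in the hyperparameters, it covers validation on labeled target data. It even covers an oracle that knows $\beta^\circ$ and selects both the hyperparameters and the local minimum.

The proof rests on a conflict. Although $D\succeq0$, a constant fraction of $\beta^\circ$ lies along eigenvectors of $\widehat D$ with eigenvalues below $-c\sqrt{d/n}$. Yet a second-order point with error $\delta$ can put almost no weight on eigenvalues far below $-\delta^2$.

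## 3 Methodology: Optimal Tuning and a Fast Saddle Point

### 3.1 A Matching Upper Bound

**Theorem 2 (Optimal Tuning).** *Let $n\ge Cd$. With probability at least $1-e^{-d}$, for all $\ell\le k$, $\upsilon\ge0$ and $\eta>0$, every global minimizer $V$ of $\widehat\Phi_{\upsilon,\eta}$ satisfies*
$$\|V^\top\Delta\|\le C\big(\eta^{-1/3}+(d/n)^{1/4}\big),\qquad\|\beta_V-\beta^\circ\|\le C\big(\eta^{-1/3}+\eta\,d/n+\upsilon\big).$$
*In particular, $\eta=(n/d)^{3/4}$ and $\upsilon\le(d/n)^{1/4}$ give $\|\beta_V-\beta^\circ\|^2\le C\sqrt{d/n}$.*

**Remark.** The term $\eta^{-1/3}$ is the population rate of DHL, and $\eta d/n$ is the price of matching noise. The optimal weight lies beyond the reach of their finite-sample theorem, because $\eta/\sqrt n$ diverges at that weight in fixed dimension.

### 3.2 The Minimax Rate Is Attained at a Saddle

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\widehat D$, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $V_{\rm sp}=[e_1,\dots,e_k]$, and let $\beta_{\rm sp}=\beta_{V_{\rm sp}}$ with $\upsilon=0$. Spectral estimators of this kind are known (Hara et al., 2010; Wang et al., 2023). Our interest is in where this one sits in the landscape of (1).

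**Theorem 3 (A Fast Saddle Point).** *Let $n\ge Cd$. With probability at least $1-Ce^{-cd}$, the following hold.*

1. *$\|\beta_{\rm sp}-\beta^\circ\|^2\le Cd/n$.*
2. *For $\ell=k$ and all sufficiently large $\eta$, depending on the sample, $\widehat\Phi_{0,\eta}$ has a stationary point $V$ with $\|\beta_V-\beta^\circ\|^2\le Cd/n$.*
3. *Every stationary point with this accuracy is a strict saddle.*

**Remark.** No estimator beats the rate $d/n$. Adding $h\in\ker D$ to $\beta^\star$ adds $h$ to $\beta^\circ$ and changes neither $g^\circ$ nor the covariate laws. The model therefore contains Gaussian linear regression with $k\ge d/2$ unknown coefficients and noise variance at least $1/K$. The spectral estimator need not be told $k$: by (3) below, $k$ is the number of eigenvalues of $\widehat D$ below $(d/n)^{1/4}$.

### 3.3 Consequences for the Target Risk

**Corollary 1 (Target Risk).** *In Example 1, let $n\ge Cd$. With probability at least $1-Ce^{-cd}$, for all $\ell,\upsilon,\eta$,*
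$$R_{\mathcal T}(\beta_V)-R_{\mathcal T}(\beta^\circ)\ge c\sqrt{d/n}$$
*at every global minimizer of (1). If $\mu=0$, this holds at every second-order point. On the same event,*
$$R_{\mathcal T}(\beta_{\rm sp})-R_{\mathcal T}(\beta^\circ)\le C\big(d/n+\mu|\Delta^\top\widehat Du|\big),$$
*where $\Delta^\top\widehat Du$ has mean zero and variance $3/n$.*

## 4 Theory: Other Penalties and Other Discrepancies

### 4.1 Arbitrary Functions of the Projected Shift

One might replace the squared Frobenius norm by an unsquared norm, a one-sided penalty or a hard constraint. All of these have the form
$$L(\beta_V)+\psi(V^\top\widehat DV),\tag{2}$$
where $\psi$ takes values in $\mathbb R\cup\{+\infty\}$. We assume nothing about $\psi$, and it may depend on the data. Local minimizers are required to have finite objective value.

**Theorem 4 (No Penalty Shape Helps).** *Suppose $\Sigma_{\mathcal S}=I$. Each statement below holds simultaneously for all $\psi$, all $\upsilon\ge0$, and all local minimizers $V$ of (2) on $\mathrm{St}(d,\ell)$.*

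1. *Fix $\theta\in(0,1)$, and let $c,C$ depend also on $\theta$. If $n\ge Cd$, then with probability at least $1-Ce^{-cd}$, we have $\|\beta_V-\beta^\circ\|^2\ge c\sqrt{d/n}$ for all $\ell\le(1-\theta)k$.*
2. *Fix the instance and $\pi>0$. There is $c_\pi>0$ such that for all large $n$, with probability at least $1-\pi$, we have $\|\beta_V-\beta^\circ\|^2\ge c_\pi/\sqrt n$ for all $\ell<k$.*

**Remark.** The condition $\ell<k$ in the second part is sharp. For $\ell=k$ and $\psi(A)=\eta\operatorname{tr}A$, the minimizing subspace tends to $\mathrm{col}(V_{\rm sp})$ as $\eta\to\infty$. In fixed dimension, underspecifying the subspace by a single dimension thus changes the best available rate from $n^{-1}$ to $n^{-1/2}$.

### 4.2 General Discrepancies

The signed trace is not a discrepancy, since it rewards a negative mismatch. For discrepancies, even $\ell=k$ does not help. Let $\widehat\rho(V)$ be a statistic that compares the two covariate samples after projection by $V^\top$.

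**Definition 2 (Regular Discrepancy).** Call $\widehat\rho$ *regular* if there are a function $\rho$ and a constant $M$ with the following properties. All covariance matrices here have eigenvalues in $[1/(2K),2K]$.

- **(D1)** $\rho(B,B)=0$ and $\rho(B,B')\ge\|B-B'\|/M$.
- **(D2)** For every $\Sigma'$ and all large $n$, if the target sample is drawn from $N(0,\Sigma')$, then with probability at least $3/4$,
$$\sup_V\big|\widehat\rho(V)-\rho(V^\top\Sigma_{\mathcal S}V,V^\top\Sigma'V)\big|\le M/\sqrt n .$$

**Theorem 5 (No Regular Discrepancy Helps).** *Fix an instance, $\ell\le k$, and a regular discrepancy. There is $c>0$, depending on these, such that for all large $n$ the following holds with probability at least $c$. For every $\upsilon\ge0$ and every nondecreasing $\varphi:\mathbb R\to\mathbb R$, every global minimizer of $L(\beta_V)+\varphi(\widehat\rho(V))$ satisfies*
$$\|\beta_V-\beta^\circ\|^2\ge c/\sqrt n .$$

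## 5 Conclusion

As an estimator of the invariant predictor, the optimally tuned method of DHL has squared error of order exactly $\sqrt{d/n}$. Better tuning or a better local minimum cannot close the gap to $d/n$, because the accurate stationary points are saddles. The spectral estimator escapes by using $DV=0$, which detects a tilt at first order. The equation $V^\top DV=0$ detects it only at second order.

The results have limits. They concern centered Gaussian instances. When the best target predictor lies between $\beta^\circ$ and $\beta_{\mathcal S}$, a moderate penalty can outperform $\beta^\circ$, so distance from $\beta^\circ$ is not then a loss. We have not determined the dependence on $d$ in Theorem 5, or the rate in Theorem 4 when $k-\ell=o(d)$.

# Supplementary Material

## A Related Literature

The best-known objections to invariant representations hold in the population. Matching can be harmful, or the target predictor can be unidentified (Zhao et al., 2019; Johansson et al., 2019; Chen and Bühlmann, 2021; Kostin et al., 2024). Our bounds apply even when matching identifies the optimal target predictor. Kostin et al. (2026) prove finite-sample lower bounds for a different task, selecting among candidate models with target labels.

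Fourth-root rates under a degenerate Jacobian go back to Sargan (1983). Dovonon and Renault (2013) found them for the generalized method of moments with restrictions that are quadratic in a weight vector, like $V^\top DV=0$. Lee and Liao (2018) restored the root-$n$ rate by using the vanishing Jacobian as a moment condition, which corresponds to $DV=0$. That mechanism is the starting point of this paper, and Theorem 5 is the result closest to it. Those works treat unpenalized moment estimators in fixed dimension. Theorems 1 and 4 give the dependence on dimension, hold with high probability, and cover all local minima and all tunings at once. The tradeoff in Section 1.2 also resembles saturation in Lavrentiev regularization (Plato, 2017).

Spectral and algebraic alternatives to matching objectives appear in Hara et al. (2010), Király et al. (2012) and Wang et al. (2023). We claim no novelty for $\beta_{\rm sp}$ or for its perturbation analysis.

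For many nonconvex estimators, all stationary points have the same statistical accuracy (Loh and Wainwright, 2015). Wang, Díaz and Jiang (2026) show that a benign nonsmooth population landscape need not remain benign after sampling. The objective (1) fails in another way. It is smooth, and all of its minima, including the global ones, converge more slowly than one of its saddles.

## B Discussion: Examples of Regular Discrepancies

Every fixed matrix norm of $V^\top\widehat DV$ is regular, by concentration of sample covariances.

The divergence of Ben-David et al. (2010) with affine halfspaces as discriminators is regular. Preimages of halfspaces under $V^\top$ are halfspaces, so the uniform $O(\sqrt{d/n})$ bound for this VC class gives (D2). For (D1), use the halfspace $\{z:\langle\omega,z\rangle\le1\}$, where $\omega$ is a unit vector with $|\omega^\top(B-B')\omega|=\|B-B'\|$.

MMD with a fixed Gaussian kernel is the $L^2$ distance between characteristic functions under a Gaussian weight. For $\|\omega\|\le1$,
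$$|e^{-\omega^\top B\omega/2}-e^{-\omega^\top B'\omega/2}|\ge c\,|\omega^\top(B-B')\omega|,$$
which gives (D1). For either sample, symmetrization and contraction bound the empirical characteristic function by $\mathbb E\sup_{\|t\|\le R}|\widehat\phi(t)-\phi(t)|^2\le CR^2d/n$. Taking $R=\|V\omega\|=\|\omega\|$, integrating over $\omega$ and applying Markov's inequality gives (D2).

## C Technical Proofs

### C.1 Preliminaries

Put $\varepsilon=\sqrt{d/n}$, which we may take to be below any fixed constant. When the failure probability is $Ce^{-cd}$, we may also take $d$ large. We write $O(x)$ for a scalar, vector or matrix of norm at most $Cx$. Almost surely $\widehat D$ is nonsingular with simple spectrum, since it has a density.

Let $\Omega$ be the event that $\widehat\Sigma_{\mathcal S}$, $\widehat m$ and $\widehat\Sigma_{\mathcal T}$ are within $C_0\varepsilon$ of their means. For a suitable $C_0$, Gaussian covariance concentration gives $\mathbb P(\Omega)\ge1-e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). We work on $\Omega$, except in the proof of Theorem 5.

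For an index set $S$, let $Q_S$ project onto $\mathrm{span}\{e_s:s\in S\}$. Put $\widehat P=Q_{\{1,\dots,k\}}$ and $\widehat P^\perp=I-\widehat P$. The Weyl and Davis–Kahan inequalities give
$$\max_{s\le k}|\lambda_s|\le C\varepsilon,\qquad\lambda_{k+1}\ge\lambda_*:=\tfrac1{2K},\qquad\|\widehat P-P\|\le C\varepsilon.\tag{3}$$

Given $V$, write
$$\beta=\beta_V=V\alpha,\qquad A=V^\top\widehat DV,\qquad g=\widehat m-(\widehat\Sigma_{\mathcal S}+\upsilon I)\beta,\qquad\delta=\|\beta-\beta^\circ\|+\varepsilon .$$
The normal equations are $V^\top g=0$. They imply $(c+\upsilon)\|\beta\|\le\|\widehat m\|$, so $\|\beta\|,\|g\|\le C$.

The gradient of (1) vanishes exactly when
$$g\alpha^\top=\eta(\widehat DV-VA)A.\tag{4}$$
Since (1) depends only on $\mathrm{col}(V)$, we may choose columns $v_i$ with $A=\mathrm{diag}(a_i)$. Then (4) reads
$$\alpha_ig=\eta a_i(\widehat D-a_i)v_i.\tag{5}$$

To prove $\|\beta-\beta^\circ\|^2\ge c\varepsilon$, it suffices to prove $\delta^2\ge c\varepsilon$. In doing so we may assume $\delta\le c_0$ for a small constant $c_0$.

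**Lemma 1.** *If $\delta\le c_0$, then $\upsilon$, $\|g-g^\circ\|$, $\|\widehat Pg\|$ and $\|\widehat D\beta\|$ are at most $C\delta$. Moreover $\|\alpha\|\ge c$ and $\|\widehat P^\perp g\|\ge c$.*

*Proof.* Since $\langle\beta,g\rangle=0$ and $\langle\beta^\circ,g^\circ\rangle=0$,
$$\upsilon\|\beta\|^2=\langle\beta,\widehat m-\widehat\Sigma_{\mathcal S}\beta\rangle=O(\delta).$$
As $\|\alpha\|=\|\beta\|\ge1/(2K)$, we get $\upsilon\le C\delta$, and hence $g=g^\circ+O(\delta)$. The rest follows from $Pg^\circ=0$, $D\beta^\circ=0$ and (3). ∎

The next lemma is the common core of Theorems 1 and 4.

**Lemma 2.** *Let $\delta\le c_0$. Suppose $\beta=\beta_0+\sum_{i\in\mathcal I}\alpha_iv_i$, where the $v_i\in\mathrm{col}(V)$ are orthonormal, are orthogonal to $\beta_0$, and satisfy*
$$\widehat Dv_i=a_iv_i+b_ig.\tag{6}$$

*(a) The sum of $b_i^2$ over the indices with $a_i\le\lambda_*/2$ is at most $C\delta^2$.*

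*(b) Let $S\subset\{1,\dots,k\}$ and $\kappa>0$. Suppose $e_s\perp\beta_0$ and $|\lambda_s-a_i|\ge\kappa$ for all $s\in S$ and $i\in\mathcal I$. Then*
$$\|Q_S\beta^\circ\|\le C(\delta+\delta^2/\kappa).$$

*Proof.* Since $g\perp v_i$, we have $a_i=v_i^\top\widehat Dv_i$ and $b_i=\langle v_i,\widehat Dg\rangle/\|g\|^2$. Thus $|a_i|\le C$ and $\|b\|\le C$.

(a) If $a_i\le\lambda_*/2$, the eigenvalues of $\widehat D-a_i$ on the range of $\widehat P^\perp$ lie in $[c,C]$. Inverting (6) on that range gives
$$0=\langle g,v_i\rangle=\langle\widehat Pg,v_i\rangle+b_i\big\langle\widehat P^\perp g,(\widehat D-a_i)^{-1}\widehat P^\perp g\big\rangle .$$
The last inner product is at least $c$, so $|b_i|\le C|\langle\widehat Pg,v_i\rangle|$. Bessel's inequality and Lemma 1 give the claim.

(b) By (6), $(\lambda_s-a_i)\langle e_s,v_i\rangle=b_i\langle e_s,g\rangle$. Hence for $s\in S$,
$$\langle e_s,\beta\rangle=\langle e_s,g\rangle\sum_{i\in\mathcal I}\frac{\alpha_ib_i}{\lambda_s-a_i}.$$
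By Cauchy–Schwarz and (a), the terms with $a_i\le\lambda_*/2$ contribute $O(\delta/\kappa)$ to the sum. The other terms have $|\lambda_s-a_i|\ge\lambda_*/4$ and contribute $O(1)$. Therefore $\|Q_S\beta\|\le C\|\widehat Pg\|(1+\delta/\kappa)$. Now use Lemma 1 and $\|\beta-\beta^\circ\|\le\delta$. ∎

We also need some facts about the noise matrix
$$N=P\widehat DP=\frac1n\sum_{j=1}^{2n}\sigma_j\xi_j\xi_j^\top .$$
Here the $\xi_j$ are independent $N(0,P\Sigma_{\mathcal S}P)$ vectors, and the signs $\sigma_j=\pm1$ sum to zero.

By (3), the Gram matrix of $PV_{\rm sp}$ is $I+O(\varepsilon^2)$. Its polar factor $J$ is therefore an isometry from $\mathbb R^k$ onto $\ker D$, with $J=PV_{\rm sp}+O(\varepsilon^2)$. Also $P\widehat P^\perp\widehat D\widehat P^\perp P=O(\varepsilon^2)$. It follows that for unit $u\in\ker D$,
$$N=J\,\mathrm{diag}(\lambda_1,\dots,\lambda_k)J^\top+O(\varepsilon^2),\qquad V_{\rm sp}^\top u=J^\top u+O(\varepsilon^2).\tag{7}$$
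From now on, $u=\beta^\circ/\|\beta^\circ\|$.

**Lemma 3.** *There is $c_1>0$ such that, with probability at least $1-Ce^{-cd}$, the set $S=\{s:\lambda_s\le-c_1\varepsilon\}$ satisfies $\|Q_S\beta^\circ\|\ge c$.*

*Proof.* For a small constant $\zeta$, Bernstein's inequality gives $|u^\top Nu|\le\zeta\varepsilon$ with probability at least $1-2e^{-c\zeta^2d}$.

Let $t_j=\langle u,\xi_j\rangle$ and write $\xi_j=t_jq+\xi_j'$, where $q=P\Sigma_{\mathcal S}u/(u^\top\Sigma_{\mathcal S}u)$. Then $\xi'_j$ is independent of $t_j$. By interlacing, its covariance has $k-1$ eigenvalues of size at least $1/K$. We have
$$Nu=(u^\top Nu)q+\frac1n\sum_j\sigma_jt_j\xi'_j .$$
Given the $t_j$, the last term is centered Gaussian with covariance $n^{-2}(\sum_jt_j^2)\,\mathrm{Cov}(\xi'_1)$. By chi-square tail bounds, its norm is at least $c\varepsilon$ with probability $1-Ce^{-cd}$. Hence $\|Nu\|\ge c\varepsilon$ for all small $\zeta$, with $c$ independent of $\zeta$.

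Let $T$ be an auxiliary variable equal to $\lambda_s/\varepsilon$ with probability $(J^\top u)_s^2$. By (3) and (7),
$$|T|\le C,\qquad\mathbb ET^2\ge c,\qquad|\mathbb ET|\le\zeta+C\varepsilon .$$
The first two bounds give $\mathbb E|T|\ge c$. For small $\zeta$, the negative part then satisfies $\mathbb ET_-=(\mathbb E|T|-\mathbb ET)/2\ge2c_1$ for some constant $c_1>0$. Thus $\mathbb P(T\le-c_1)\ge c_1/C$, and (7) gives the claim. ∎

**Lemma 4.** *Suppose $\Sigma_{\mathcal S}=I$. Fix $\zeta\in(0,1)$, and let the constants depend on $\zeta$. With probability at least $1-Ce^{-cd}$:*

*(a) no interval of length $c\varepsilon$ contains more than $\zeta k$ of $\lambda_1,\dots,\lambda_k$;*

*(b) $\|Q_S\beta^\circ\|\ge c$ for every $S\subset\{1,\dots,k\}$ with $|S|\ge\zeta k$.*

*Proof.* (a) We adapt the resolvent argument of Erdős, Schlein and Yau (2009). By (7), it suffices to treat $N$, viewed as a $k\times k$ matrix. Let $N^{(i)}$ be its $i$th principal minor, and let $h_i$ be its $i$th column without the diagonal entry.

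Condition on all coordinates of the $\xi_j$ except the $i$th. Then $N^{(i)}$ is fixed and $h_i$ is centered Gaussian. Its covariance is at least $I/n$, outside an event of probability $2e^{-cn}$. Put $p=\lceil\zeta k\rceil$. Take a union bound over at most $k^2$ chi-square tails. With the stated probability, for every $i$, the projection of $h_i$ onto any $p-1$ consecutive eigenvectors of $N^{(i)}$ has squared norm at least $(p-1)/(2n)$.

Suppose $[x-\kappa,x+\kappa]$ contains $p$ eigenvalues of $N$. By interlacing it contains $p-1$ eigenvalues of each minor. For $z=x+\sqrt{-1}\,\kappa$, the Schur complement formula gives
$$|(N-z)^{-1}_{ii}|\le\frac1{\operatorname{Im}\,h_i^\top(N^{(i)}-z)^{-1}h_i}\le\frac{4n\kappa}{p-1}.$$
Hence $p/(2\kappa)\le\operatorname{Im}\operatorname{tr}(N-z)^{-1}\le4kn\kappa/(p-1)$, which forces $\kappa\ge c\varepsilon$.

(b) The law of $\widehat D$ is invariant under orthogonal maps of $\ker D$. We may therefore replace $u$ by an independent uniform unit vector in $\ker D$. Then $J^\top u$ has the law of $\mathbf z/\|\mathbf z\|$, with $\mathbf z\sim N(0,I_k)$. With probability $1-Ce^{-cd}$, we have $\|\mathbf z\|^2\le2k$, and at most $\zeta k/2$ coordinates satisfy $|\mathbf z_s|<\zeta/4$. Any $\zeta k$ coordinates of $J^\top u$ then carry squared mass at least $\zeta^3/64$. Apply (7). ∎

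### C.2 Proofs in Section 2

*Proof of Theorem 1.* Work on $\Omega$ and the event of Lemma 3. Neither involves $\ell$, $\upsilon$ or $\eta$. Let $V$ be a second-order point with $\delta\le c_0$.

**Step 1: the first-order condition.** By Lemma 1, $g\ne0$ and $\alpha\ne0$. So (5) forces $\eta>0$, and it forces $\alpha_i=0$ whenever $a_i=0$. Thus (6) holds with
$$\mathcal I=\{i:a_i\ne0\},\qquad\beta_0=0,\qquad b_i=\frac{\alpha_i}{\eta a_i}.$$
We have $\|A\alpha\|=\|V^\top\widehat D\beta\|\le C\delta$. Multiplying (4) on the right by $\alpha$ therefore gives $1/\eta\le C\delta$. This bounds $|b_i|$ by $C\delta|\alpha_i|$ when $a_i>\lambda_*/2$, and Lemma 2(a) handles the other indices. So $\|b\|\le C\delta$. In turn,
$$\|\alpha\|^2=\eta\sum_{i\in\mathcal I}a_i\alpha_ib_i\le\eta\|A\alpha\|\|b\|,\qquad\text{so}\qquad 1/\eta\le C\delta^2.\tag{8}$$

**Step 2: a test direction.** Let $w_0=\widehat D^{-1}\widehat P^\perp g$, $z=V^\top w_0$ and $w=w_0-Vz$. By (3) and Lemma 1,
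$$\|w_0\|\le C,\qquad w_0^\top\widehat Dw_0\ge c,\qquad V^\top\widehat Dw_0=-V^\top\widehat Pg=O(\delta).$$
For $i\in\mathcal I$, (6) gives $a_iz_i=v_i^\top\widehat Dw_0-b_i\langle g,w_0\rangle$. Hence $Az=O(\delta)$. It follows that
$$V^\top\widehat Dw=V^\top\widehat Dw_0-Az=O(\delta),$$
$$w^\top\widehat Dw=w_0^\top\widehat Dw_0-2z^\top V^\top\widehat Dw_0+z^\top Az\ge c-C\delta .$$
In particular $c\le\|w\|\le C$. After normalizing, $w$ is a unit vector orthogonal to $\mathrm{col}(V)$, with $w^\top\widehat Dw\ge c$ and $h:=V^\top\widehat Dw=O(\delta)$.

**Step 3: the second-order condition.** Suppose $a_i<0$. Define $V(t)$ by replacing $v_i$ with $v_i\cos t+w\sin t$. The coefficient of $t^2$ in $\|V(t)^\top\widehat DV(t)\|_{\mathrm F}^2$ is
$$4h_i^2+2\sum_{j\ne i}h_j^2+2a_i(w^\top\widehat Dw-a_i)\le C\delta^2-c|a_i| .$$
Also $L(\beta_{V(t)})\le L(V(t)\alpha)$, with equality at $t=0$, and the right side has second derivative at most $C$. Since $V$ is a second-order point,
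$$0\le C+\eta(C\delta^2-c|a_i|).$$
With (8), this shows that $a_i\ge-C_1\delta^2$ for every $i$.

**Step 4: conclusion.** If $C_1\delta^2\ge c_1\varepsilon/2$, we are done. Otherwise Lemma 2(b) applies to the set $S$ of Lemma 3, with $\kappa=c_1\varepsilon/2$. It gives $c\le C(\delta+\delta^2/\varepsilon)$. For $c_0$ small enough, this again yields $\delta^2\ge c\varepsilon$. ∎

### C.3 Proofs in Section 3

For any $V$ we have $g=g^\circ-\Sigma_{\mathcal S}(\beta-\beta^\circ)+O(\varepsilon+\upsilon)$. Every vector $x$ satisfies $\|x\|\le C(\|P\Sigma_{\mathcal S}x\|+\|(I-P)x\|)$. Together with (3), these facts give
$$\|\beta-\beta^\circ\|\le C\big(\|\widehat Pg\|+\|\widehat P^\perp V\|+\varepsilon+\upsilon\big).\tag{9}$$

*Proof of Theorem 2.* Both bounds are trivial for bounded $\eta$, so take $\eta$ large. We use an exchange argument. Let $V'$ be an orthonormal basis of an $(\ell-1)$-dimensional subspace of $\mathrm{col}(V)$. Let $w\perp V'$ be a unit vector in the range of $\widehat P$. Then
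$$\|[V',w]^\top\widehat D[V',w]\|_{\mathrm F}^2\le\|V'^\top\widehat DV'\|_{\mathrm F}^2+2\|\widehat Dw\|^2\le\|V'^\top\widehat DV'\|_{\mathrm F}^2+C\varepsilon^2.\tag{10}$$

Let $a$ be the largest eigenvalue of $A$, with corresponding column $v$. Exchange $v$ for a vector $w$ as above, which exists because $\ell-1<k$. The value $L(\beta_V)$ lies in $[L(0)-C,L(0)]$ for every subspace. Optimality and (10) therefore give $a^2\le C(\varepsilon^2+1/\eta)$, so $a\le\lambda_*/2$.

If $a>0$, then (5) gives $\|\widehat P^\perp v\|\le C/(\eta a)$. Hence
$$a=v^\top\widehat Dv\le C\varepsilon+C/(\eta a)^2 .$$
Since also $A\succeq-C\varepsilon I$, we obtain $\|A\|\le C\omega$, where $\omega=\varepsilon+\eta^{-2/3}$. From $\widehat D\succeq\lambda_*\widehat P^\perp-C\varepsilon I$ we get $\|\widehat P^\perp V\|\le C\sqrt\omega$. With (3), this proves the alignment bound.

For the second bound we may assume that $\eta\varepsilon^2+\upsilon$ is small, since $\|\beta-\beta^\circ\|\le C$. Apply (10) with $w$ parallel to $\widehat P\beta^\circ$ and $V'$ orthogonal to $w$. Compression does not increase the Frobenius norm, so optimality gives
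$$L(\beta)\le L(\widehat P\beta^\circ)+C\eta\varepsilon^2\le L(0)-\beta^{\circ\top}\Sigma_{\mathcal S}\beta^\circ+C(\varepsilon+\upsilon+\eta\varepsilon^2)\le L(0)-c .$$
As $L(\beta)\ge L(0)-C\|\beta\|$, it follows that $\|\alpha\|\ge c$. Multiplying (4) on the left by $\widehat P$ now gives
$$\|\widehat Pg\|\le C\eta\omega^2\le C(\eta\varepsilon^2+\eta^{-1/3}).$$
Conclude by (9), using $\sqrt\varepsilon=(\eta^{-1/3})^{3/4}(\eta\varepsilon^2)^{1/4}\le\eta^{-1/3}+\eta\varepsilon^2$. ∎

*Proof of Theorem 3.* At $V_{\rm sp}$ we have $\widehat Pg=0$ and $\widehat P^\perp V=0$. So (9) proves the first part.

Parametrize the subspaces near $\mathrm{col}(V_{\rm sp})$ as the spans of $e_i+\sum_{j>k}T_{ji}e_j$, $i\le k$. In this chart,
$$\|V^\top\widehat DV\|_{\mathrm F}^2=\sum_{i\le k}\lambda_i^2+2\sum_{i\le k<j}\lambda_i(\lambda_j-\lambda_i)T_{ji}^2+o(\|T\|^2).$$
All the quadratic coefficients are nonzero, so $T=0$ is a nondegenerate critical point of the penalty. Apply the implicit function theorem to the gradient of $\widehat\Phi_{0,\eta}/\eta$, with parameter $1/\eta$. It yields stationary points whose subspaces converge to $\mathrm{col}(V_{\rm sp})$ as $\eta\to\infty$. This proves the second part. The third follows from Theorem 1, because $C\varepsilon^2<c\varepsilon$. ∎

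*Proof of Corollary 1.* In Example 1,
$$R_{\mathcal T}(\beta)-R_{\mathcal T}(u)=(\beta-u)^\top\Sigma_{\mathcal T}(\beta-u)+4\mu\,\Delta^\top\beta.\tag{11}$$
For $\mu=0$, apply Theorems 1 and 3.

In general, put $e=e_d$, signed so that $e=\Delta+O(\varepsilon)$. Since $\lambda_d\,e^\top u=e^\top\widehat Du=\Delta^\top\widehat Du+O(\varepsilon^2)$, we have
$$\Delta^\top\beta=e^\top\beta+O\big(|\Delta^\top\widehat Du|+\varepsilon\delta\big).\tag{12}$$
For $\beta_{\rm sp}$ we have $e^\top\beta=0$ and $\delta\le C\varepsilon$, which gives the upper bound.

The reflection $I-2ee^\top$ commutes with $\widehat D$, so it preserves the penalty. At a global minimizer, therefore,
$$0\le L\big(\beta-2(e^\top\beta)e\big)-L(\beta)=4(e^\top\beta)\,e^\top(\widehat m-\widehat\Sigma_{\mathcal S}\widehat P\beta)=4(e^\top\beta)(1+O(\varepsilon)).$$
Hence $e^\top\beta\ge0$. By Bernstein's inequality, $|\Delta^\top\widehat Du|\le\zeta\varepsilon$ with probability at least $1-2e^{-c\zeta^2d}$. Theorem 1 gives $\|\beta-u\|^2\ge c\varepsilon$. So (11) and (12) bound the excess risk below by $c\delta^2-C\varepsilon\delta-C\zeta\varepsilon$, which is at least $c\varepsilon$ for a small constant $\zeta$. ∎

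### C.4 Proofs in Section 4

*Proof of Theorem 4.* Let $V$ be a local minimizer of (2) with $\delta\le c_0$. Holding $\alpha$ fixed, $V$ locally minimizes $L(V'\alpha)$ subject to
$$V'^\top V'=I,\qquad V'^\top\widehat DV'=A .$$
We use only this property. It does not involve $\psi$, and it is preserved under a change of orthonormal basis of $\mathrm{col}(V)$.

**Step 1: multipliers.** Let $F=\{s:e_s\in\mathrm{col}(V)\}$, and write $V=[V_0,V_1]$ with $V_0=[e_s]_{s\in F}$. Since the spectrum is simple, $\mathrm{col}(V_1)$ contains no eigenvector of $\widehat D$. Fix $V_0$, and vary the columns of $V_1$ inside $\mathrm{col}(V_0)^\perp$. This space is $\widehat D$-invariant and contains $g$. The constraints reduce to fixing $V_1^\top V_1=I$ and $A_1=V_1^\top\widehat DV_1$.

These constraints have linearly independent gradients. Indeed, suppose $\widehat DV_1\Gamma+V_1\Gamma'=0$ with $\Gamma,\Gamma'$ symmetric. Then $\Gamma'=-A_1\Gamma$, so $A_1$ and $\Gamma$ commute. A common eigenvector with nonzero $\Gamma$-eigenvalue would give an eigenvector of $\widehat D$ in $\mathrm{col}(V_1)$. Hence $\Gamma=\Gamma'=0$.

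Consequently Lagrange multipliers exist, and the Hessian of the Lagrangian is positive semidefinite on the tangent space of the constraints (Nocedal and Wright, 2006, Theorems 12.1 and 12.5). With $\alpha^{(1)}=V_1^\top\beta$, the multiplier equation is
$$g\,\alpha^{(1)\top}=\widehat DV_1\Gamma+V_1\Gamma'.$$
Multiplying by $V_1^\top$ shows again that $\Gamma'=-A_1\Gamma$. So we may choose the columns $v_i$ of $V_1$ to make both $A_1=\mathrm{diag}(a_i)$ and $\Gamma=\mathrm{diag}(\Gamma_i)$ diagonal. Then
$$\alpha_ig=\Gamma_i(\widehat D-a_i)v_i .$$
Since $g\ne0$ and $v_i$ is not an eigenvector, $\alpha_i\ne0$ exactly when $\Gamma_i\ne0$. Call these indices *active*, and let $\mathcal I$ be their set.

Then (6) holds with $b_i=\alpha_i/\Gamma_i\ne0$ and $\beta_0\in\mathrm{col}(V_0)$. The active values $a_i$ are distinct, since $a_i=a_j$ would make $b_jv_i-b_iv_j$ an eigenvector.

**Step 2: proof of the second part.** Let $\kappa$ be half the smallest gap among $\lambda_1,\dots,\lambda_k$. Each active value is at distance less than $\kappa$ from at most one of these eigenvalues. Also $|F|+|\mathcal I|\le\ell<k$. So for some $s\le k$ outside $F$, the eigenvalue $\lambda_s$ is at distance at least $\kappa$ from all active values. Lemma 2(b) gives
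$$\min_{s\le k}|\langle e_s,\beta^\circ\rangle|\le C(\delta+\delta^2/\kappa).$$
In fixed dimension, $\sqrt nN$ converges in law to a multiple of a GOE matrix. Almost surely this limit has simple spectrum and no eigenvector orthogonal to $u$. By (7), both $\sqrt n\kappa$ and the left side above are bounded away from zero in probability. Choose $C_0$ so that $\mathbb P(\Omega)\ge1-\pi/2$, and then choose $c_0$ small. We obtain $\delta^2\ge c_\pi/\sqrt n$ with probability at least $1-\pi$.

The remaining steps prove the first part.

**Step 3: an index bound.** For active $i$, put $q_i(x)=x^\top(\widehat D-a_i)x$. Let $\mathcal X_i$ consist of the vectors orthogonal to
$$(\widehat D-a_i)\,\mathrm{col}(V),\qquad g,\qquad v_i,\qquad\ker(\widehat D-a_i).$$
Each $x\in\mathcal X_i$ is orthogonal to $V_0$. By (6) and the distinctness of the active values, it is also orthogonal to $v_j$ and $\widehat Dv_j$ for every active $j$.

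Take $x_i\in\mathcal X_i$ with $\sum_{i\in\mathcal I}\alpha_ix_i=0$. Define a variation of $V_1$ by
$$\dot v_i=x_i\quad(i\text{ active}),\qquad\dot v_j=-\sum_{i\in\mathcal I}\langle x_i,v_j\rangle v_i\quad(j\text{ inactive}).$$
This variation is tangent to the constraints. For two active indices, or two inactive indices, every term of the linearized constraints vanishes. For active $i$ and inactive $j$,
$$\dot v_i^\top v_j+v_i^\top\dot v_j=0,\qquad\dot v_i^\top\widehat Dv_j+v_i^\top\widehat D\dot v_j=x_i^\top(\widehat D-a_i)v_j=0 .$$
The Lagrangian is $L(V\alpha)+\sum_{i\in\mathcal I}\Gamma_iq_i(v_i)$, and the variation leaves $V\alpha$ unchanged. The second-order condition therefore gives
$$\sum_{i\in\mathcal I}\Gamma_iq_i(x_i)\ge0 .$$

Let $\nu_i$ be the largest dimension of a subspace of $\mathcal X_i$ on which $\Gamma_iq_i$ is negative definite. If $\sum_i\nu_i>d$, we could choose the $x_i$ in these subspaces, not all zero, with $\sum_i\alpha_ix_i=0$. That would contradict the last inequality. Hence
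$$\sum_{i\in\mathcal I}\nu_i\le d.\tag{13}$$

Write $n_B(<a)$ for the number of eigenvalues of a matrix $B$ below $a$, and similarly for other inequalities. We claim that
$$\nu_i\ge\min\big\{n_{\widehat D}(<a_i)-n_A(\le a_i),\ \ n_{\widehat D}(>a_i)-n_A(\ge a_i)\big\}-3.\tag{14}$$
Suppose $\Gamma_i>0$. The form $q_i$ is positive definite on the part of $\mathrm{col}(V)$ corresponding to eigenvalues of $A$ above $a_i$. By Sylvester's law of inertia, its negative index on the $q_i$-orthogonal complement of that part is $n_{\widehat D}(<a_i)$. Passing from this complement to $\mathcal X_i$ imposes at most $n_A(\le a_i)+3$ further linear constraints. Each lowers the index by at most one. The case $\Gamma_i<0$ is symmetric, and (14) follows.

**Step 4: a window with few active values.** Put $p=\lfloor\theta k/3\rfloor$ and
$$G(x)=n_{\widehat D}(\le x)-n_A(\le x).$$
This step function starts at zero, and $G(\lambda_k)\ge k-\ell\ge3p$. Its upward jumps have size one. They occur only at eigenvalues $\lambda_s$ with $s\notin F$.

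Let $x_+\le\lambda_k$ be the first point where $G=2p$. Let $x_-$ be the last point before $x_+$ where $G$ jumps from $p-1$ to $p$. Then $p\le G\le2p$ on $[x_-,x_+]$. This window contains at least $p$ eigenvalues $\lambda_s$ with $s\le k$ and $s\notin F$.

Consider an active value $a_i\in(x_-,x_+)$. The first term of the minimum in (14) is at least $G(a_i)-1\ge p-1$. The second is at least $d-\ell-1-G(a_i^-)\ge p-1$, where $G(a_i^-)$ is the left limit. Thus $\nu_i\ge p-4\ge\theta d/12$ for large $d$. By (13), the open window contains at most $12/\theta$ active values.

**Step 5: conclusion.** Apply Lemma 4 with a constant $\zeta=\zeta(\theta)$ such that $(12/\theta+2)\zeta k\le p/2$. Let $2\kappa=c\varepsilon$ be the interval length in its part (a).

From the eigenvalues found in Step 4, discard those within $\kappa$ of $x_-$, of $x_+$, or of an active value in the window. At least $p/2\ge\zeta k$ remain, and each is at distance at least $\kappa$ from every active value. For their index set $S$, Lemmas 4(b) and 2(b) give
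$$c\le\|Q_S\beta^\circ\|\le C(\delta+\delta^2/\varepsilon).$$
For $c_0$ small enough, $\delta^2\ge c\varepsilon$. ∎

*Proof of Theorem 5.* Constants may now depend on $d$ and $M$. We perturb the target law slightly, and then change measure. Put
$$s=6M^2/\sqrt n,\qquad\Sigma'=\Sigma_{\mathcal T}-s\,uu^\top,\qquad D'=D-s\,uu^\top .$$
Let $\mathbb P'$ be the law of the data when the target covariance is $\Sigma'$. Let $\mathcal A$ be the event that the inequality in (D2) holds for this $\Sigma'$, and that the two source bounds in $\Omega$ hold. Then $\mathbb P'(\mathcal A)\ge3/4-e^{-2}\ge1/2$.

With $s'=s\,u^\top\Sigma_{\mathcal T}^{-1}u$, a Gaussian integral gives
$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]=(1-s'^2)^{-n/2}\le C .$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge1/(4C)$. The rest of the argument is deterministic on $\mathcal A$.

Let $w=g^\circ/\|g^\circ\|$, which lies in the range of $D$, and let $t=(s/w^\top Dw)^{1/2}$. Define $V'\in\mathrm{St}(d,\ell)$ with first column $(u+tw)/\sqrt{1+t^2}$ and all other columns in $\ker D\cap u^\perp$. Then $V'^\top D'V'=0$, so $\widehat\rho(V')\le M/\sqrt n$.

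Suppose that $\|\beta_V-\beta^\circ\|\le c_2\sqrt s$ for some $V$ and $\upsilon$, where $c_2$ is a small constant. For large $n$,
$$\beta^\top D'\beta\le Kc_2^2s-s\langle u,\beta\rangle^2\le-s\|\beta\|^2/2 .$$
Thus $\|V^\top D'V\|\ge s/2$. By (D1) and the definition of $\mathcal A$,
$$\widehat\rho(V)\ge\frac s{2M}-\frac M{\sqrt n}=\frac{2M}{\sqrt n}>\widehat\rho(V').$$

The bound $\upsilon\le C\delta\le C\sqrt s$ from Lemma 1 uses only source data, so it holds here. For $h=O(\sqrt s)$ it gives
$$L(\beta^\circ+h)=L(\beta^\circ)-2\langle g^\circ,h\rangle+O(s).$$
Since $\beta^\circ+t\|\beta^\circ\|w\in\mathrm{col}(V')$, we obtain
$$L(\beta_{V'})\le L(\beta^\circ)-c\sqrt s+O(s),\qquad L(\beta_V)\ge L(\beta^\circ)-Cc_2\sqrt s-O(s).$$
For small $c_2$ and large $n$, the subspace $V'$ has both a strictly smaller loss and a smaller discrepancy than $V$. Hence $V$ is not a global minimizer for any nondecreasing $\varphi$. Every global minimizer therefore satisfies $\|\beta_V-\beta^\circ\|^2>c_2^2s=c/\sqrt n$. ∎
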